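\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Te}{T_{\mathrm{ens}}}
\newcommand{\Tr}{T_{\mathrm{rob}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\pol}{pol}

\title{Relative controllability of linear delay systems\\ when the delay is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
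We ask whether one open-loop control can steer the system $\dot y(t)=Ay(t)+By(t-h)+Cu(t)$, with $d$ states and $k\le d$ inputs, exactly to its target for every value of the delay $h$ in an interval $[a,b]\subset(0,\infty)$. We consider two tasks: reaching from rest any terminal state that depends smoothly on $h$, and steering any smooth history to any common terminal state. A finite Kalman-type rank condition is necessary and sufficient for the first task to be solvable on every interval. For the second task it is sufficient, and it is necessary when $B$ is nonsingular. For every $A$ and all $(B,C)$ outside an explicit algebraic hypersurface, the time needed for either task lies between $a(b/a)^{d/k}$ and a constant multiple of this number. For the first task the lower bound holds for all systems. The upper bound also holds for almost every discrete-time system.
\end{abstract}

\section{Introduction}\label{sec1}

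The following notation is used.
\begin{itemize}
\item $I$ is the identity matrix, $\N=\{1,2,\dots\}$ and $\Z_m^n=\{m,m+1,\dots,n\}$.
\item $\R(x)$ denotes the rational functions and $\R[[x]]$ the formal power series. The rank of a matrix depending on $x$ is taken over $\R(x)$.
\item For a scalar or matrix series $f$, $\ord f$ is the lowest exponent occurring in $f$, and $\ord 0=\infty$.
\end{itemize}

Our subject is the linear delay system
\begin{equation}\label{sys}
\begin{cases}
\dot y(t)=Ay(t)+By(t-h)+Cu(t), & t\in[0,T],\\[1mm]
y(t)=\psi(t), & t\in[-h,0],
\end{cases}
\end{equation}
where $A,B\in\R^{d\times d}$, $C\in\R^{d\times k}$, $1\le k\le d$ and $u\in L^1(0,T;\R^k)$. The delay is constant, but all we know about it is that $h\in[a,b]$, where $0<a<b$. We write $y_h$ for the solution. The aim is to find a control, independent of $h$, that gives $y_h(T)$ a prescribed value for all $h\in[a,b]$ at once.

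Let $\Q(r,i)$ be the coefficient of $w^i$ in $(A+wB)^r$. The fundamental matrix of \eqref{sys} is
\begin{equation}\label{fund}
Y_h(t)=\sum_{i\ge0}E_i(t-ih),\qquad
E_i(t)=\sum_{r\ge i}\Q(r,i)\frac{t^r}{r!}\ \ (t\ge0),\qquad E_i(t)=0\ \ (t<0),
\end{equation}
as one sees by expanding its Laplace transform $(sI-A-e^{-sh}B)^{-1}$. With $v(t)=u(T-t)$, the variation of constants formula \cite{HVL} reads
\begin{equation}\label{voc}
y_h(T)=Y_h(T)\psi(0)+\int_{-h}^0Y_h(T-h-\theta)B\psi(\theta)\,d\theta+\int_0^TY_h(t)Cv(t)\,dt .
\end{equation}

For a known delay the problem is classical. By the criterion of Kirillova and Churakova \cite{KC,GK}, system \eqref{sys} is relatively controllable in a time $T>(d-1)h$ exactly when the matrices $\Q(r,i)C$, $0\le i\le r<d$, have joint rank $d$. Khusainov and Shuklin \cite{KS} constructed controls for systems with pure delay, and Dibl\'{\i}k, Khusainov and R\r{u}\v{z}i\v{c}kov\'a \cite{DKR} did so in discrete time. Mazanti \cite{Maz} treated difference equations with several delays and compared controllability for different delay vectors. Mahmudov \cite{Mah} treated fractional systems. For the discrete system
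\begin{equation}\label{disc}
y(r+1)=Ay(r)+By(r-p)+Cu(r),
\end{equation}
Asadzade and Mahmudov \cite{AM} proposed the same rank condition, the time $(d/k-1)(p+1)+1$, and a control built from a Gramian. (This time is not necessary in general, as the case $B=0$ shows, and no result of \cite{AM} is used below.)

Our question comes from a contrast visible in \cite{AM}: the rank condition does not contain the delay, but the control requires its exact value. Steering a family of systems with one input is the subject of ensemble control; see Li \cite{Li} and Helmke and Sch\"onlein \cite{HS}. For a continuum of linear ordinary differential equations one normally has to settle for approximation, since exact controllability in the space of continuous functions of the parameter is impossible \cite{DS,Tri}. Even $\dot y=\beta y+u$ cannot be brought from $1$ to $0$ for an interval of values of $\beta$, because the entire function $\int_0^Te^{-\beta t}u(t)\,dt$ cannot be identically $-1$. We know of no earlier result on exact steering for an interval of state delays.

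We show that an unknown delay behaves differently. Exact steering is possible for almost all systems, and the ratio $d/k$ governs the time as an exponent. For every $A$ and generic $(B,C)$, the least time $T^*$ satisfies
\begin{equation}\label{law}
a\,(b/a)^{d/k}\ \le\ T^*\ \le\ c\,a\,(b/a)^{d/k},
\end{equation}
where $c$ depends only on $d/k$. Histories and targets are assumed to be smooth. The reason is that, by \eqref{fund}, rapid oscillations of $v$ reach $y_h(T)$ only through their behaviour near the multiples of $h$. Each $h$ needs $d$ scalar degrees of freedom, each instant offers $k$, and the maps $h\mapsto ih$ preserve the measure $dh/h$. Hence $k\log(T/a)\ge d\log(b/a)$. The difficulty in the upper bound is that one instant is a multiple of many delays.

Section~\ref{sec2} introduces a formal version of the problem and a lemma that separates the competing delays. Section~\ref{sec3} contains the rank condition, and Section~\ref{sec4} constructs the control. Section~\ref{sec5} proves \eqref{law} and draws a consequence for \eqref{disc}. Examples are given in Section~\ref{sec6}.

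\section{Preliminaries}\label{sec2}

We first collect the matrices $\Q(r,i)C$ into generating functions.

\begin{definition}
Put $M(x)=x(I-xA)^{-1}B$ and
\begin{equation}\label{G}
G_i(x)=\sum_{r\ge i}\Q(r,i)C\,x^{r+1}=M(x)^i\,x(I-xA)^{-1}C=x^{i+1}B^iC+O(x^{i+2}).
\end{equation}
A \emph{formal covector} on $[a,b]$ is a family $\eta=(\eta_h)_{h>0}$ of rows $\eta_h\in\R[[x]]^{1\times d}$ with $\eta_h=0$ for $h\notin[a,b]$. No regularity in $h$ is assumed. Its \emph{output} at $t>0$ is the finite sum
\[
Z_t(x)=\sum_{i\ge1}\eta_{t/i}(x)\,G_i(tx).
\]
\end{definition}

For $\zeta\in C_c^\infty((a,b);\R^{1\times d})$ we write $W_\zeta(t)=\int\zeta(h)Y_h(t)\,dh$. The next lemma turns finitely supported covectors into obstructions to controllability.

\begin{lemma}\label{obs}
Let $0<T\le\infty$. If a nonzero formal covector with finite support in $[a,b)$ has $Z_t=0$ for all $t<T$, then there is $\zeta\ne0$ with $W_\zeta C=0$ on $[0,T)$.
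\end{lemma}

\begin{proof}
The equations $Z_t=0$ are linear in finitely many unknowns, with coefficients in $\R(x)$. We may therefore assume that $\eta_h=P_h(1/x)$, where the $P_h$ are polynomial rows with $P_h(0)=0$. Take $0\ne\varphi\in C_c^\infty(1,1+\delta)$ and put
\[
\zeta=\sum_h\zeta_h,\qquad \zeta_h(\theta)=h^{-1}\big(P_h(\partial)\varphi\big)(\theta/h).
\]
For small $\delta$ the $\zeta_h$ have disjoint supports in $(a,b)$, so $\zeta\ne0$. The function $\int\zeta_h(\theta)E_i(\cdot-i\theta)\,d\theta$ has the Laplace transform $\hat\varphi(ihs)P_h(ihs)\hat E_i(s)$, which is zero for $i=0$. Grouping the other terms by $t=ih$ gives a locally finite sum $W_\zeta=\sum_tW_t$ with
\begin{equation}\label{Wt}
\hat W_t(s)=\hat\varphi(ts)\sum_{i\ge1}P_{t/i}(ts)\,M(1/s)^i(sI-A)^{-1}.
\end{equation}
Here $W_t$ vanishes on $(-\infty,t]$ and is analytic on $(t+t\delta,\infty)$. Since $\hat W_t(s)C=\hat\varphi(ts)Z_t(1/(ts))$, we have $W_tC=0$ for all $t<T$.
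\end{proof}

\begin{lemma}\label{win}
Let $\mathcal B\subset\R$ and $\mathcal C\subset\mathbb C\setminus\{0\}$ be finite, and let $m=|\mathcal B||\mathcal C|$. There is $n_0$ such that no nontrivial linear combination of the sequences $n^\beta c^n$, $\beta\in\mathcal B$, $c\in\mathcal C$, vanishes at $m$ consecutive integers larger than $n_0$.
\end{lemma}

\begin{proof}
The span of the functions $z^\beta$ is invariant under dilations. Their Wronskian at $1$ is nonzero, so the span has a basis $f_j(z)=(z-1)^j+O((z-1)^{j+1})$, $0\le j<|\mathcal B|$. Thus the functions $y\mapsto n^jf_j(1+y/n)c^y$ form a basis of the span of the functions $(n+y)^\beta c^{n+y}$. As $n\to\infty$ they tend to $y^jc^y$, whose values on $\Z_0^{m-1}$ form a nonsingular confluent Vandermonde matrix.
\end{proof}

\begin{definition}
Let $\alpha=m/l\ge1$ be a fraction in lowest terms. The \emph{staircase} of slope $\alpha$ is
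\[
\Sigma_\alpha=\big\{(r,j)\in\Z_0^{l-1}\times\Z_0^{m-1}:\ \lfloor r\alpha\rfloor\le j\le\lceil(r+1)\alpha\rceil-1\big\}.
\]
\end{definition}

The last column of each row is the first column of the next row, and the bipartite graph of rows and columns with edge set $\Sigma_\alpha$ is a tree. For an integer $\alpha$ the staircase is a single row.

In the next lemma $\nu(h)$ plays the role of $\ord\eta_h$. The lemma finds $m$ outputs whose lowest-order terms involve only $l$ delays. Its proof uses a weight on orders of vanishing, in the manner of dual potentials in the assignment problem.

\begin{lemma}\label{stair}
Let $\alpha=m/l>1$, $i_0>0$ and $\kappa=b/a$. Let $\nu:(0,\infty)\to\Z\cup\{\infty\}$ be bounded below, infinite outside $[a,b]$, and finite somewhere. Then there are integers $i_*>i_0$ and $\nu_*$, and positive numbers $h_0,\dots,h_{l-1}$ and $t_0,\dots,t_{m-1}$, such that:
\begin{itemize}
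\item[(i)] $t_j=(i_*+j-r)h_r$ for $(r,j)\in\Sigma_\alpha$;
\item[(ii)] $\nu(h_r)\ge\nu_*+r$ for all $r$, with equality for at least one $r$;
\item[(iii)] $\nu(t_j/i)+i>\nu_*+i_*+j$ for each $j$ and each $i\in\N$ that is not of the form $i_*+j-r$ with $(r,j)\in\Sigma_\alpha$;
\item[(iv)] $i_*$, $\nu_*-\min\nu$ and $t_j/b$ are at most $c(1+i_0)\kappa^{\alpha-1}$, where $c$ depends only on $\alpha$. If $\alpha=2$, then $t_j\le(\lfloor(1+i_0)\kappa\rfloor+1)b$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Step 1: the weight.} Define $\iota$ on $[0,\infty)$ by $\iota(n/(m-l))=\lceil n/l\rceil$ for $n=0,1,\dots$ and by linear interpolation. It is nondecreasing, and
\[
(\alpha-1)z\le\iota(z)\le(\alpha-1)z+1 .
\]
Call $z>0$ a \emph{break} if $l$ divides $n=\lfloor(m-l)z\rfloor$. Immediately to the right of a break, $\iota$ is strictly increasing. At any other point, $\iota(z)=\lceil n/l\rceil$. Since $m-l$ and $l$ are coprime, exactly every $l$-th term of $z,z+1,z+2,\dots$ is a break.

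Let $L(z)=\log(1+1/\iota(z))$. As in the construction of gamma-type functions \cite{Web}, put
\[
\chi(z)=\chi_0\exp\sum_{n\ge0}\big(L(1+n)-L(z+n)\big),\qquad z>0,
\]
with a constant $\chi_0>0$. Since $L$ is nonincreasing and tends to zero, the series converges locally uniformly, and
\begin{equation}\label{abel}
\chi(z+1)=\big(1+1/\iota(z)\big)\chi(z).
\end{equation}
The function $\chi$ is strictly increasing, because some $z+n$ is a break. By \eqref{abel}, $\chi(0+)=0$. Moreover $L(z)=1/((\alpha-1)z)+O(z^{-2})$, so on $[1,\infty)$ the ratio $\chi(z)/(\chi_0z^{1/(\alpha-1)})$ lies between positive constants depending only on $\alpha$. Thus $\phi=\chi^{-1}$ is an increasing homeomorphism of $(0,\infty)$. Choose $\chi_0$ so that $\phi(a)=l+i_0/(\alpha-1)$. Then
\begin{equation}\label{phib}
\phi(b)\le c(1+i_0)\kappa^{\alpha-1}.
\end{equation}

\textbf{Step 2: minimizers.} For $t>0$ let $\Phi_t(i)=\phi(t/i)+i$, $i\in\N$. With $h=t/(i+1)$, equation \eqref{abel} gives
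\[
\Phi_t(i)-\Phi_t(i+1)=\phi\big((1+1/i)h\big)-\phi\big((1+1/\iota(\phi(h)))h\big).
\]
This has the sign of $\iota(\phi(t/(i+1)))-i$, a strictly decreasing function of $i$. Hence a local minimizer of $\Phi_t$ is global, and a second minimizer must be adjacent to it.

Now let $z>1$ and $t=i\chi(z)$. If $i\ge2$, then $\Phi_t(i-1)-\Phi_t(i)$ has the sign of $\iota(z)+1-i$. Also
\[
\Phi_t(i+1)-\Phi_t(i)=\phi\Big(\frac{i}{i+1}\chi(z)\Big)-\phi\big(\chi(z-1)\big)
\]
has the sign of $i-\iota(z-1)$. Therefore $i$ minimizes $\Phi_t$ whenever
\begin{equation}\label{window}
\iota(z-1)\le i\le\iota(z)+1 .
\end{equation}
A second minimizer $i'$ exists only if equality holds in \eqref{window}. Equality on the left gives $t/i'=\chi(z-1)$, and equality on the right gives $t/i'=\chi(z+1)$.

\textbf{Step 3: blocks.} Let $z_{-1}$ be a break, and write $(m-l)z_{-1}=(i_*-1)l+\vartheta$ with $i_*\in\N$ and $0\le\vartheta<1$. Put $z_r=z_{-1}+r+1$, and call $\{z_0,\dots,z_{l-1}\}$ a \emph{block}. Then
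\begin{gather*}
\iota(z_{-1})=i_*-1+\vartheta,\qquad \iota(z_{l-1})=i_*-1+m-l+\vartheta,\\
\iota(z_{r-1})=i_*+\lfloor r\alpha\rfloor-r\qquad(1\le r\le l-1).
\end{gather*}
It follows that $z=z_r$ and $i=i_*+j-r$ satisfy \eqref{window} for all $(r,j)\in\Sigma_\alpha$. Equality on the left occurs only in the first column of a row $r\ge1$. Equality on the right occurs only in the last column of a row. By \eqref{abel}, the number
\[
\tau_j=(i_*+j-r)\chi(z_r),\qquad (r,j)\in\Sigma_\alpha,
\]
is the same for two rows that share the column $j$. By Step 2, $\min\Phi_{\tau_j}=z_0+i_*+j$. The minimizers are the numbers $i_*+j-r$ with $(r,j)\in\Sigma_\alpha$ and, possibly, one more number $i'$ with $\tau_j/i'=\chi(z_l)$.

\textbf{Step 4: choice of the block.} Let $\omega=\inf(\nu-\phi)$, which is finite. Take a minimizing sequence $h^{(n)}$ converging to some $\bar h\in[a,b]$. The integers $\nu(h^{(n)})$ converge, so they are eventually equal to $\omega+\phi(\bar h)$. Let $\mathcal Z$ be the set of positive numbers in $\phi(\bar h)+\Z$. Then $\omega+z$ is an integer for every $z\in\mathcal Z$.

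Each point of $\mathcal Z\cap[\phi(a),\phi(b)]$ lies in a block with $z_{-1}\ge\phi(a)-l$, and for this block $i_*>\iota(z_{-1})\ge i_0$. There are finitely many such blocks. Put $\rho=h^{(n)}/\bar h$ with $n$ so large that the following hold.
\begin{itemize}
\item[(1)] If $z\in\mathcal Z$ and $\chi(z)\notin[a,b]$, then $\rho\chi(z)\notin[a,b]$.
\item[(2)] $\nu(\rho\chi(z))\ge\omega+z$ for all $z\in\mathcal Z$, with equality at $z=\phi(\bar h)$.
\item[(3)] $\nu(\rho\tau_j/i)+i>\omega+\min\Phi_{\tau_j}$ for each $\tau_j$ of these blocks and each $i$ that does not minimize $\Phi_{\tau_j}$.
\end{itemize}
This is possible because $\nu\ge\omega+\phi$, $\phi$ is continuous, and only finitely many of the points concerned are near $[a,b]$. In (2) we also use that both sides are integers when they are finite.

By (1), there is a largest $z$ with equality in (2), and it lies in one of our blocks. For this block put $h_r=\rho\chi(z_r)$, $t_j=\rho\tau_j$ and $\nu_*=\omega+z_0$. Then (i) and (ii) hold. Property (iii) follows from (3), except for the possible extra minimizer $i'$. For $i'$ it follows because (2) is strict at $z_l$.

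Finally, $z_0\le\phi(b)$, $i_*\le(\alpha-1)z_0+2$ and $\nu_*\le\min\nu+z_0$. Some $h_r$ lies in $[a,b]$ and $h_r<h_{r+1}\le2h_r$, so $t_j\le2^l(i_*+m)b$. Together with \eqref{phib} this gives the first part of (iv). If $\alpha=2$, then $\iota(z)=z$ and $\chi(z)=\chi_0z$. Hence $i_*=\lfloor z_0\rfloor\le\lfloor(1+i_0)\kappa\rfloor$ and $t_j\le(i_*+1)b$.
\end{proof}

\section{Kalman type rank condition}\label{sec3}

We now define the two tasks and determine the systems for which they can be solved.

\begin{definition}
System \eqref{sys} is \emph{ensemble controllable} on $[a,b]$ in time $T$ if, for $\psi=0$ and every $g\in C^\infty([a,b];\R^d)$, there is a control with $y_h(T)=g(h)$ for all $h\in[a,b]$.

It is \emph{robustly controllable} on $[a,b]$ in time $T$ if, for every $\psi\in C^\infty([-b,0];\R^d)$ and $y^*\in\R^d$, there is a control with $y_h(T)=y^*$ for all $h\in[a,b]$.

We denote by $\Te(a,b)$ and $\Tr(a,b)$ the infimum of the numbers $T_0$ such that the respective property holds for all $T>T_0$, with $\inf\emptyset=\infty$.
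\end{definition}

By \eqref{voc}, if $\zeta\ne0$ and $W_\zeta C=0$ on $[0,T)$, then every function $g$ reached from rest satisfies $\int\zeta g\,dh=0$. The system is then not ensemble controllable in time $T$. For the second task we have the following substitute.

\begin{lemma}\label{dual}
If \eqref{sys} is robustly controllable on $[a,b]$ in time $T$ and $W_\zeta C=0$ on $[0,T)$, then $W_\zeta=0$ on $[T,T+a]$.
\end{lemma}

\begin{proof}
Put $V(t)=\int\zeta(h)Y_h(t-h)B\,dh$. Take $y^*=0$ and a smooth $\psi$ supported in $(-a,0]$, and integrate \eqref{voc} against $\zeta$. This gives
\[
W_\zeta(T)\psi(0)+\int_{-a}^0V(T-\theta)\psi(\theta)\,d\theta=0 .
\]
Hence $V=0$ on $[T,T+a]$ and $W_\zeta(T)=0$. Since $\dot Y_h(t)=Y_h(t)A+Y_h(t-h)B$ for $t>0$, we have $\dot W_\zeta=W_\zeta A+V$, and the claim follows.
\end{proof}

For $N\in\N$ let $S_N(x)$ be the block matrix with block rows $q\in\Z_1^N$ and block columns $n\in\N$ whose $(q,n)$ block is $G_{n/q}(nx)$ if $q$ divides $n$, and zero otherwise. For instance,
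\[
S_3(x)=\begin{bmatrix}
G_1(x)&G_2(2x)&G_3(3x)&G_4(4x)&G_5(5x)&G_6(6x)&\cdots\\
0&G_1(2x)&0&G_2(4x)&0&G_3(6x)&\cdots\\
0&0&G_1(3x)&0&0&G_2(6x)&\cdots
\end{bmatrix}.
\]
The rows of $S_N$ are dependent exactly when some nonzero formal covector supported in $\Z_1^N$ has $Z_t=0$ for all $t$.

\begin{theorem}\label{main}
The following are equivalent:
\begin{itemize}
\item[(a)] $\Te(a,b)<\infty$ for all $0<a<b$;
\item[(b)] $\rank S_N=dN$ for all $N$;
\item[(c)] $\rank S_N=dN$ for $N=(d!)^{3d^2}$.
\end{itemize}
These conditions imply that $\Tr(a,b)<\infty$ for all $0<a<b$. If $\det B\ne0$, the converse is also true.
\end{theorem}

\begin{proof}
\textbf{Necessity.} Suppose that $\rank S_N<dN$. Lemma~\ref{obs}, applied on $[1,N+1]$, gives $\zeta\ne0$ with $W_\zeta C\equiv0$. Hence $\Te(1,N+1)=\infty$. So (a) implies (b), and (b) clearly implies (c).

Suppose in addition that $\det B\ne0$ and $T_0=\Tr(1,N+1)<\infty$. We use the notation of the proof of Lemma~\ref{obs}. Let $q$ be the smallest index with $P_q\ne0$. Take a prime $\ell>N$ with $t=\ell q>T_0+1$, and take $\delta<1/(2t)$. The only divisor of $t$ in the support is $q$. Hence the sum in \eqref{Wt} has one term, and $W_t\ne0$ because $M$ is invertible.

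On the other hand, Lemma~\ref{dual} gives $\sum_{n<t}W_n+W_t=0$ on $(t-\frac12,t+1)$. The first sum is analytic on this interval and vanishes to the left of $t$, so it is zero there. Then $W_t=0$ on $(-\infty,t+1)$, and by analyticity everywhere. This is a contradiction.

\medskip
\textbf{Sufficiency.} By Theorem~\ref{control} below, whose proof does not depend on the present one, both times are finite on all intervals if every formal covector with $Z_t=0$ for all $t>0$ is zero. So let $\eta\ne0$ be such a covector on some compact interval. Its support may be infinite. We show that (c) fails.

\textbf{Step 1: decomposition of $G_i$.} Put $D=d!$, $\xi=x^{1/D}$ and $\mathbb K=\mathbb C((\xi))$. In the rest of the proof, orders are taken in $\xi$, and $f(tx)$ means the substitution $\xi\mapsto t^{1/D}\xi$. By the Newton--Puiseux theorem, the eigenvalues of $M(x)$ lie in $\mathbb K$. They have positive order, since $M(0)=0$. The reciprocals of the nonzero ones are the roots $w$ of $\det(I-xA-wxB)$, a polynomial of degree at most $d$ in each of $x$ and $w$. At a root, two terms of its expansion in $w$ have the same order. Hence a nonzero eigenvalue has order $\mu=Dr/r'$ with $r,r'\in\Z_1^d$, and so $\mu$ divides $D^2$.

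Write $G_i=G_i^0+\sum_\mu G_i^\mu$. Here $G_i^\mu$ is the component in the generalized eigenspaces of the eigenvalues of order $\mu$, and $G_i^0$ belongs to the eigenvalue zero. Then $G_i^0=0$ for $i\ge d$. For $n\in\N$ let $H_n$ be the block column, indexed by $\mu$, whose blocks are $G^\mu_{n/\mu}$ if $\mu$ divides $n$ and zero otherwise.

If $\lambda$ has order $\mu$, the average of $\varrho^n$ over the $\mu$ roots $\varrho\in\mathbb K$ of $\varrho^\mu=\lambda$ equals $\lambda^{n/\mu}$ if $\mu$ divides $n$, and zero otherwise. By the Jordan form, the entries of $H_n$ are therefore finite sums of terms $n^j\varrho^nf$, with $f,\varrho\in\mathbb K$ independent of $n$ and $\ord\varrho=1$. Consequently the matrices
\[
V_n(x)=(n^{1/D}\xi)^{-n}H_n(nx)
\]
have orders bounded below. Moreover, the coefficient of each power of $\xi$ in $V_n$ is a linear combination of sequences $n^\beta c^n$.

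The columns of all the $V_n$ thus generate a finitely generated free $\mathbb C[[\xi]]$-module. Let the columns of $\Lambda$ be a basis of it, and write $V_n=\Lambda U_n$. The constant terms $U_n(0)$, $n\in\N$, jointly have full row rank. Applying a left inverse of $\Lambda$ over $\mathbb K$ shows that their entries are again linear combinations of sequences $n^\beta c^n$. By Lemma~\ref{win}, there are $m\ge2$ and $n_0$ such that
\begin{equation}\label{U}
[\,U_n(0),\dots,U_{n+m-1}(0)\,]\quad\text{has full row rank for all } n>n_0 .
\end{equation}

\textbf{Step 2: reduction to finitely many dilations.} Put $\tilde\eta_\tau=(\eta_{\mu\tau})_\mu\,\Lambda(\tau x)$; if the module is zero, read $\tilde\eta=0$. The substitution $n=\mu i$ gives
\begin{equation}\label{split}
Z_t=\sum_{i=1}^{d-1}\eta_{t/i}\,G_i^0(tx)+\sum_{n\ge1}t^{n/D}\xi^n\,\tilde\eta_{t/n}\,U_n(tx/n).
\end{equation}
The family $\tilde\eta$ is supported in a compact subinterval of $(0,\infty)$, and its orders are bounded below. Suppose that $\tilde\eta\ne0$. Apply Lemma~\ref{stair} to $\nu(\tau)=\ord\tilde\eta_\tau$ with $\alpha=m$. Take $i_0\ge n_0$ so large that the first sum in \eqref{split} vanishes at the points $t_j$. Let $w\ne0$ be the leading coefficient of $\tilde\eta_{h_0}$. The coefficient of $\xi^{\nu_*+i_*+j}$ in $Z_{t_j}$ is a positive multiple of $wU_{i_*+j}(0)$. It is zero for all $j\in\Z_0^{m-1}$, which contradicts \eqref{U}. Hence $\tilde\eta=0$, and by \eqref{split}
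\begin{equation}\label{fin}
(\eta_{\mu\tau})_\mu\,\Lambda(\tau x)=0,\qquad \sum_{i=1}^{d-1}\eta_{\tau/i}\,G_i^0(\tau x)=0\qquad(\tau>0).
\end{equation}
Conversely, every compactly supported $\mathbb K$-valued solution of \eqref{fin} has $Z_t=0$ for all $t$.

\textbf{Step 3: a solution with finite support.} Let $\mathcal F$ be the space of functions $(0,\infty)\to\mathbb K$ supported in a compact interval. Let $\mathcal R$ be the ring of operators acting on $\mathcal F$ from the right by finite sums
\[
(fP)_\tau=\sum_\gamma f_{\gamma\tau}\,P_\gamma(\tau x),\qquad P_\gamma\in\mathbb K,
\]
where $\gamma$ runs over the multiplicative group generated by the primes up to $d$. This is an iterated skew Laurent polynomial ring over a field. It is therefore a Noetherian domain and has a skew field of fractions $\mathcal D$ \cite[Chapters 1, 2]{MR}.

Every $P\ne0$ is injective on $\mathcal F$. Indeed, let $\gamma$ be smallest with $P_\gamma\ne0$. Choose $\tau$ with $f_{\gamma\tau}\ne0$ and with $\gamma\tau$ close to the supremum of the support of $f$. Then $(fP)_\tau$ has exactly one nonzero term.

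System \eqref{fin} has the form $\eta\mathcal N=0$, where $\mathcal N$ is a matrix over $\mathcal R$ with $d$ rows. If a column $X\in\mathcal R^d$ is a right $\mathcal D$-combination of some columns of $\mathcal N$, then $XP$ is a right $\mathcal R$-combination of them for some $P\ne0$. By injectivity, a row in $\mathcal F^{1\times d}$ that annihilates those columns also annihilates $X$. Since $\eta\ne0$, the columns of $\mathcal N$ cannot span $\mathcal D^d$. Hence \eqref{fin} is equivalent to the system given by at most $d-1$ of these columns.

We seek a solution supported in the set $F$ of divisors of $D^{R}$, where $R=3d^2$. There are $d|F|$ unknowns in $\mathbb K$. The equations at $\tau$ are trivial unless $D^2\tau$ is an integer dividing $D^{R+3}$. So the number of nontrivial equations is at most
\[
(d-1)(1+3/R)^d|F|\le(d-1)e^{1/d}|F|<d|F| .
\]
A nonzero solution therefore exists. The rows of $S_N$, $N=D^R$, are then dependent over $\mathbb K$, and hence over $\R(x)$.
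\end{proof}

\begin{remark}
The rank of $S_N$ is attained on the first $(3d^3N^3)^{dN}$ block columns, so (c) is a finite test. To see this, note that by Cramer's rule the left kernel of the first $n$ block columns is spanned by polynomial rows $(\eta_q)$ of degree at most $\delta=d^2N(n+1)$. For such a row, the sequence
\[
j\longmapsto j^{\delta}\sum_{q\mid j,\ q\le N}\eta_q(x/j)G_{j/q}(x)
\]
satisfies the linear recurrence with characteristic polynomial $\prod_{q\le N}\det(X^qI-M(x))^{\delta+1}$. Its degree is at most $3d^3N^3n$. So if the rank does not grow between the block columns $n$ and $3d^3N^3n$, it never grows again. It can grow at most $dN$ times.
\end{remark}

The matrix in (c) is very large. The following condition is easier to apply.

\begin{corollary}\label{prime}
Suppose that, for every $N$, the matrices $G_\ell(\ell x)$ with $\ell>N$ prime have joint rank $d$. Then $\Te(a,b)$ and $\Tr(a,b)$ are finite for all $0<a<b$.
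\end{corollary}

\begin{proof}
Let $(\eta_q)$ be a nonzero row annihilating $S_N$, and let $q$ be the smallest index with $\eta_q\ne0$. The block column $\ell q$ gives $\eta_q(x)G_\ell(\ell qx)=0$ for every prime $\ell>N$, a contradiction.
\end{proof}

On short intervals the criterion has the familiar Kalman form.

\begin{theorem}\label{local}
Let $N\in\N$ and $Nb<T\le(N+1)a$. Then \eqref{sys} is ensemble controllable on $[a,b]$ in time $T$ if and only if
\[
\rank\,[\,G_1(x),\,G_2(2x),\,\dots,\,G_N(Nx)\,]=d .
\]
\end{theorem}

\begin{proof}
\textbf{Necessity.} If a polynomial row $w(x)\ne0$ annihilates the matrix, apply Lemma~\ref{obs} to the covector supported at $a$ with $\eta_a(x)=w(ax)$.

\textbf{Sufficiency.} Choose $a'<a$ and $b'>b$ with $Nb'<\min\{T,(N+1)a'\}$. For a formal covector on $[a',b']$, a point $h\in[a',b']$ and $i\le N$, the sum $Z_{ih}$ has the single term $\eta_hG_i(ihx)$. Thus $Z_t=0$ for all $t<T$ implies $\eta=0$, and Theorem~\ref{control} applies.
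\end{proof}

\section{A control function for an unknown delay}\label{sec4}

This section passes from formal uniqueness to an actual control. We first build a control that is correct up to a compact error. The error is then removed by a small change of the time scale.

\begin{theorem}\label{control}
Let $0<a'<a<b<b'$ and $0<T_0\le\infty$. Assume that one of the following holds for all formal covectors on $[a',b']$:
\begin{itemize}
\item[(H1)] if $Z_t=0$ for all $t<T_0$, then $\eta=0$;
\item[(H2)] for a given $n\in\N$, if $\ord Z_t>n$ for all $t<T_0$, then $\eta_h(0)=0$ for all $h$.
\end{itemize}
Then there are $T_1<T_0$ and $n\in\N$ (the given one in case (H2)) with the following property. For every $g\in C^n([a,b];\R^d)$ there is a continuous $v$, supported in $(0,T_1)$, such that
\begin{equation}\label{goal}
\int_0^\infty Y_h(t)Cv(t)\,dt=g(h),\qquad h\in[a,b].
\end{equation}
Consequently $\Te(a,b)\le T_1$ and $\Tr(a,b)\le\max\{T_1,(n+1)b\}$.
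\end{theorem}

\begin{proof}
\textbf{Step 1: a formal inverse.} Write $\sigma=1/x$. For a Laurent series in $x$, let $\pol$ denote its polynomial part in $\sigma$, including the constant term. Consider finitely supported families $(c_t)_{0<t<T_0}$ with $c_t\in\R[\sigma]^k$; in case (H2) require $\deg c_t\le n$. Map such a family to
\[
p_h=\pol\sum_{i\ge1}G_i(ihx)\,c_{ih},\qquad h\in[a',b'],
\]
which is a finitely supported family in $\R[\sigma]^d$.

The algebraic dual of the target space is the space of formal covectors on $[a',b']$, where the pairing is the constant term of $\sum_h\eta_hp_h$. On the image of $(c_t)$ this pairing equals the constant term of $\sum_tZ_tc_t$. By hypothesis, every functional that vanishes on the range has $\eta_h(0)=0$ for all $h$. Hence the range contains each constant vector placed at a single point.

So for each $h_0\in[a',b']$ there are finitely many $t_j\in(0,T_0)$ and matrices $c_j\in\R[\sigma]^{k\times d}$ such that, for $h\in[a',b']$,
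\begin{equation}\label{bez}
\pol\sum_{(i,j):\,t_j=ih}G_i(t_jx)\,c_j(\sigma)=
\begin{cases}I,&h=h_0,\\0,&h\ne h_0.\end{cases}
\end{equation}

\textbf{Step 2: a local control.} Let $(Jv)(t)=\int_t^\infty v$, so that $J$ inverts $-\partial$ on functions whose support is bounded above. For $\lambda\in\mathbb C$ and $v\in C_c(0,\infty)$ put
\[
(\mathcal K_\lambda v)(h)=\sum_{i\ge0}\big(G_i(\lambda J)v\big)(ih).
\]
The sum over $i$ is finite. The power series in $\lambda J$ converge for all $\lambda$, because their coefficients grow at most geometrically and $\|J^r\|\le L^r/r!$ on an interval of length $L$. By \eqref{fund}, $\mathcal K_1v$ is the left side of \eqref{goal}. For $\lambda>0$ we have
\begin{equation}\label{scale}
(\mathcal K_\lambda v)(h)=\big(\mathcal K_1[v(\cdot/\lambda)]\big)(\lambda h).
\end{equation}

Let $n\ge\max_j\deg c_j$, and let $g\in C^n$ be supported in a small neighbourhood of $h_0$. Put $f(\theta)=g(h_0\theta)$ and, for $\lambda\ne0$,
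\begin{equation}\label{v}
v(t)=\sum_j\big(c_j(-\partial/\lambda)f\big)(t/t_j).
\end{equation}
This function is continuous and has compact support in $(0,T_0)$. Split
\[
G_i(t_jx)c_j(\sigma)=p_{ij}(\sigma)+R_{ij}(x),
\]
where $p_{ij}$ is a polynomial and $R_{ij}$ is a rational function with $R_{ij}(0)=0$. Since $J[w(\cdot/t_j)]=t_j(Jw)(\cdot/t_j)$, we obtain
\[
(\mathcal K_\lambda v)(h)=\sum_{i,j}\big(p_{ij}(-\partial/\lambda)f\big)(ih/t_j)+\sum_{i,j}\big(R_{ij}(\lambda J)f\big)(ih/t_j).
\]
For $h\in[a',b']$ only a fixed finite set of pairs $(i,j)$ contributes.

In the first sum, the terms with $i=0$ vanish, and any other term is supported near $h=t_j/i$. If the neighbourhood of $h_0$ is small enough, the terms with $t_j/i\notin[a',b']$ vanish on $[a',b']$. Group the remaining terms by the value of $t_j/i$. By \eqref{bez}, they add up to $f(h/h_0)=g(h)$.

The second sum defines a bounded operator from $C^n$ to $C^{n+1}([a',b'])$. It is an entire function of $\lambda$ and vanishes at $\lambda=0$.

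\textbf{Step 3: the exact control.} Cover $[a',b']$ by finitely many such neighbourhoods. In case (H1), let $n$ bound the degrees of all the $c_j$ used. Combine \eqref{v} with a bounded extension operator and a smooth partition of unity. This gives $T'<T_0$ and linear maps $\mathcal P_\lambda$ from $C^n([a',b'];\mathbb C^d)$ to continuous functions supported in $(0,T')$ such that
\[
\mathcal K_\lambda\mathcal P_\lambda=I+\mathcal S_\lambda\quad\text{on }C^n([a',b'];\mathbb C^d),\qquad\lambda\ne0 .
\]
Here $\mathcal S_\lambda$ is an entire family of compact operators with $\mathcal S_0=0$. The analytic Fredholm theorem \cite{Ste} states that if $\mathcal S_\lambda$ is a holomorphic family of compact operators on a Banach space, parametrized by a connected open set, then $I+\mathcal S_\lambda$ is invertible either nowhere or outside a discrete set. As $\mathcal S_0=0$, the second case holds.

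Choose a real $\lambda$ outside this discrete set, so close to $1$ that $[a,b]\subset[\lambda a',\lambda b']$ and $T_1=\lambda T'<T_0$. Extend $g$ to a $C^n$ function on $[\lambda a',\lambda b']$. By \eqref{scale}, the real function
\[
v(t)=\big(\mathcal P_\lambda(I+\mathcal S_\lambda)^{-1}[g(\lambda\,\cdot)]\big)(t/\lambda)
\]
solves \eqref{goal}. For $T\ge T_1$ the required control is $u(t)=v(T-t)$, so $\Te(a,b)\le T_1$.

\textbf{Step 4: nonzero histories.} For $i\ge1$, the function $E_i$ is of class $C^{i-1}$, and every $E_i$ is smooth away from $0$. Hence $Y_h(t)$ is of class $C^n$ in $(h,t)$ on the region $t>nh$. If $\psi$ is smooth and $T>(n+1)b$, the first two terms of \eqref{voc} are therefore of class $C^n$ in $h\in[a,b]$. It remains to take for $g$ the difference between $y^*$ and their sum.
\end{proof}

\section{The controllability time}\label{sec5}

The lower bound comes from a set of delays with few multiples. Counting unknowns and equations on an almost invariant set is Tamari's argument for the Ore condition \cite{Tam}, which already appeared at the end of the proof of Theorem~\ref{main}. Integers with only small prime factors were used in a related way by Erd\H{o}s and Pomerance \cite{EP}, in the problem of matching integers with distinct multiples.

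\begin{lemma}\label{count}
If $a\le T<a(b/a)^{d/k}$, there is a finite set $P\subset(a,b)$, consisting of integer multiples of one number, such that $k\,|\N P\cap(0,T]|<d\,|P|$. Here $\N P=\{ih:i\in\N,\ h\in P\}$.
\end{lemma}

\begin{proof}
Let $N=\lfloor T/a\rfloor$, and let $F_R$ be the set of divisors of $(N!)^R$. Then $iF_R\subset F_{R+1}$ for $i\le N$, and $|F_{R+1}|/|F_R|\to1$ as $R\to\infty$. For large $R$,
\begin{multline*}
\int_0^\infty\Big(d\,|\rho F_R\cap(a,b)|-k\,|\rho F_{R+1}\cap(a,T]|\Big)\frac{d\rho}{\rho}\\
=d\,|F_R|\log\frac ba-k\,|F_{R+1}|\log\frac Ta>0 .
\end{multline*}
Choose $\rho$ at which the integrand is positive, and put $P=\rho F_R\cap(a,b)$.
\end{proof}

For a fraction $\alpha=m/l\ge1$ in lowest terms, let $K_\alpha$ be the matrix with $l\times m$ blocks whose $(r,j)$ block is $B^jC$ if $(r,j)\in\Sigma_\alpha$, and zero otherwise. Thus
\[
K_m=[\,C,\ BC,\ \dots,\ B^{m-1}C\,],\qquad
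K_{3/2}=\begin{bmatrix}C&BC&0\\0&BC&B^2C\end{bmatrix}.
\]
The matrix $K_{d/k}$ is square.

\begin{theorem}\label{time}
Let $0<a<b$ and $\kappa=b/a$.
\begin{itemize}
\item[(a)] Every system satisfies $\Te(a,b)\ge a\kappa^{d/k}$. If $\Te(a,b)<\infty$, then also $\Tr(a,b)\ge a\kappa^{d/k}$.
\item[(b)] If $\det B\ne0$ and $K_\alpha$ has full row rank, then for every $A$ both times are at most $c_\alpha a\kappa^\alpha$, where $c_\alpha$ depends only on $\alpha$. If $\alpha=2$, then $\Te(a,b)\le(\lfloor\kappa\rfloor+1)b$.
\item[(c)] The polynomial $\det B\cdot\det K_{d/k}$ in the entries of $(B,C)$ is not identically zero. Wherever it does not vanish, both times satisfy \eqref{law} for every $A$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $a\le T<a\kappa^{d/k}$, and take $P$ from Lemma~\ref{count}. For covectors supported in $P$, the system $Z_t=0$, $t\le T$, has fewer nontrivial equations than unknowns over $\R(x)$. By Lemma~\ref{obs} there is $\zeta\ne0$ with $W_\zeta C=0$ on $[0,T)$. Hence $\Te\ge T$. If $\Tr<T$, we apply Lemma~\ref{dual} at the times $T,T+a,T+2a,\dots$ and obtain $W_\zeta C\equiv0$. Then $\Te=\infty$.

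\medskip
(b) We verify (H2) on $[a',b']=[a/2,2b]$. Let $\eta$ be a formal covector with $\eta_h(0)\ne0$ for some $h$. If $\alpha=1$, the coefficient of $x^2$ in $Z_h$ is $h^2\eta_h(0)BC\ne0$. So (H2) holds with $n=2$ and $T_0=3b$.

Let $\alpha>1$. Apply Lemma~\ref{stair} on $[a',b']$ with $i_0=1$ and $\nu(h)=\ord\eta_h$, so that $\min\nu=0$. Let $w_r$ be the coefficient of $x^{\nu_*+r}$ in $\eta_{h_r}$. By (ii), not all $w_r$ are zero. By (i)--(iii) and \eqref{G}, the coefficient of $x^{\nu_*+i_*+j+1}$ in $Z_{t_j}$ is
\begin{equation}\label{lead}
\sum_{r:\,(r,j)\in\Sigma_\alpha}t_j^{\,i_*+j-r+1}\,\big(w_rB^{i_*-r}\big)B^jC .
\end{equation}
Since $\Sigma_\alpha$ is a tree, the positive scalars in \eqref{lead} can be written as products $\beta_r\beta_j'$ of positive numbers. Thus, up to the factor $\beta'_j$, \eqref{lead} is the $j$-th block of the product of the nonzero row $(\beta_rw_rB^{i_*-r})_r$ with $K_\alpha$. It is therefore nonzero for some $j$.

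By (iv), condition (H2) holds with $n\le c\kappa^{\alpha-1}$ and $T_0\le cb\kappa^{\alpha-1}$, where $c$ depends only on $\alpha$. Since $b\kappa^{\alpha-1}=a\kappa^\alpha$, Theorem~\ref{control} gives both bounds.

For $\alpha=2$, take instead $a'$, $b'$, $i_0$ so close to $a$, $b$, $0$ that $\lfloor(1+i_0)b'/a'\rfloor=\lfloor\kappa\rfloor$. Then (H2) holds for every $T_0>(\lfloor\kappa\rfloor+1)b'$, and we let $b'\to b$.

\medskip
(c) Index the standard basis vectors $e_n$ of $\R^d$ by residues modulo $d$. Take $Be_n=e_{n+k}$ and $C=[e_0,\dots,e_{k-1}]$. Then $B$ is nonsingular. The columns of $B^jC$ are the $e_n$ with $n$ in the integer interval $I_j=[jk,(j+1)k)$, and $(r,j)\in\Sigma_{d/k}$ exactly when $I_j$ meets $[rd,(r+1)d)$.

After permuting rows and columns, $K_{d/k}$ is a direct sum of $l\times l$ matrices, one for each $s\in\Z_0^{d-1}$. The $(r,r')$ entry of such a matrix is $1$ if the interval $I_j$ containing $r'd+s$ meets $[rd,(r+1)d)$, and $0$ otherwise. Since $k\le d$, this matrix is tridiagonal, and its diagonal entries are $1$. If the entries $(r,r+1)$ and $(r+1,r)$ were both $1$, one interval $I_j$ would contain both $rd+s$ and $(r+1)d+s$, which is impossible. So each summand has determinant $1$. The last assertion follows from (a) and (b).
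\end{proof}

The same arguments apply to the discrete system \eqref{disc} of \cite{AM}. For integers $2\le a<b$, let $r^*(a,b)$ be the least $r_1$ at which one control can give arbitrary values to all the states $y_p(r_1)$ with $a\le p+1\le b$. This number does not depend on the history.

\begin{corollary}\label{cordisc}
For almost every $(A,B,C)$ we have $r^*(a,b)\le c\,a(b/a)^{d/k}$ for all $a$ and $b$, where $c$ depends only on $d/k$. If $A=0$, then for all $B$, $C$ and $\kappa>1$,
\[
\liminf_{a\to\infty}\ r^*(a,\lfloor\kappa a\rfloor)/a\ \ge\ \kappa^{d/k}.
\]
\end{corollary}

\begin{proof}
Put $q=p+1$ and $v(n)=u(r_1-1-n)$. For $A=0$ and zero history,
\[
y_p(r_1)=\sum_{0\le iq<r_1}B^iC\,v(iq).
\]
Take $(B,C)$ as in the proof of Theorem~\ref{time}(c), and replace $B$ by $xB$. A dependence over $\R(x)$ among the rows of the map $v\mapsto(y_p(r_1))_p$ gives polynomial rows $\eta_q$, not all zero, with $\sum_{i\ge1}\eta_{t/i}\,x^iB^iC=0$ for all $0<t<r_1$. The proof of Theorem~\ref{time}(b), without the powers of $t_j$ and with all exponents of $x$ in the outputs lowered by one, excludes this when $r_1>c\,a(b/a)^{d/k}$. For such $r_1$, some maximal minor of the map is therefore a nonzero polynomial in $(A,B,C)$. There are countably many pairs $(a,b)$, so the first claim follows.

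Now let $1\le T<\kappa^{d/k}$. Lemma~\ref{count} on $[1,\kappa]$ gives a set $P=\rho F$ with $F\subset\N$. For large $a$, the $k+1$ sets $(\lceil a\rho\rceil+j)F$, $j\in\Z_0^k$, are disjoint and lie in $[a,\kappa a]$. The corresponding states have $(k+1)d|P|$ coordinates. If $r_1\le aT$, they depend on at most $k+(k+1)(d|P|-1)$ coordinates of $v$, where the first $k$ come from $v(0)$. This number is smaller, so $r^*>aT$.
\end{proof}

\section{Examples}\label{sec6}

The first example illustrates the time estimate, and the other two illustrate the rank condition.

\begin{example}
Take in \eqref{sys} the matrices used in the examples of \cite{AM}:
\[
A=\begin{bmatrix}1&2\\0&1\end{bmatrix},\qquad
B=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad
C=\begin{bmatrix}1\\0\end{bmatrix}.
\]
Here $\det B=-1$ and $K_2=I$. Theorem~\ref{time} gives
\[
b^2/a\le\Te(a,b)\le(\lfloor b/a\rfloor+1)\,b .
\]
For instance, $98.01\le\Te(1,\,9.9)\le99$. If the delay were known, any time greater than $9.9$ would be enough.
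\end{example}

\begin{example}
Consider a scalar retarded equation
\[
P(\partial)z(t)=R(\partial)z(t-h)+u(t),
\]
where $P$ is monic of degree $d$, $\deg R<d$ and $R\ne0$. The state is $y=(z,\dot z,\dots,z^{(d-1)})^\top$, and $B$ has rank one. We have
\[
G_i(1/s)=\frac{R(s)^i}{P(s)^{i+1}}\,(1,s,\dots,s^{d-1})^\top .
\]
By the Vandermonde determinant, any $d$ of the columns $G_\ell(\ell x)$ are independent. Corollary~\ref{prime} shows that every such equation is ensemble and robustly controllable on every interval $[a,b]$, in sufficiently large time.
\end{example}

\begin{example}
Let $d=4$, $k=1$ and
\[
\dot y_1=y_1(t-h)+u,\qquad \dot y_2=-y_2(t-h)+u,\qquad \dot y_3=y_4,\qquad \dot y_4=y_3(t-h)+u .
\]
Then $G_i(ix)=(ix)^{i+1}\big(1,(-1)^i,(ix)^{i+1},(ix)^i\big)^\top$. After the scalar factors are removed, the determinant of the first four columns has the leading term $-2\cdot3^3\cdot4^4x^8$. By Theorem~\ref{local}, the system is ensemble controllable whenever $b/a<5/4$. However, the identity
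\[
\frac1{s-w}+\frac1{s+w}=\frac{2s}{s^2-w^2},\qquad w=e^{-sh},
\]
shows that, starting from rest, $y_1+y_2$ for the delay $h$ equals $2y_4$ for the delay $2h$. Hence $\Te(a,b)=\infty$ when $b\ge2a$. The first block row of $S_N$ alone therefore does not decide controllability on long intervals.
\end{example}

\section{Conclusion}

For system \eqref{sys} with an unknown delay in $[a,b]$, and with smooth histories and targets, we have obtained the following.
\begin{itemize}
\item A finite rank condition characterizes ensemble controllability on all intervals. When $B$ is nonsingular, it also characterizes robust controllability on all intervals.
\item The control is obtained from finitely many dilated derivatives of the solution of one Fredholm equation of the second kind.
\item For every $A$ and generic $(B,C)$, both tasks need a time of order $a(b/a)^{d/k}$. If in addition $d=2k$, then $\Te(a,b)$ differs from $b^2/a$ by at most $b$.
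\item In discrete time the upper bound holds for almost every system, and an asymptotic lower bound of the same order holds when $A=0$.
\end{itemize}
We have not found a criterion for one fixed long interval, nor the best constant in \eqref{law} in general, nor the true order of the discrete time for $A\ne0$.

\end{document}
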